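# A short convergence proof for Liu-Storey conjugate gradient methods in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gonçalves, Lima, and Prudente proved the global convergence of three Liu-Storey conjugate gradient methods for vector optimization. They assume a polyhedral ordering cone, a bounded level set, a Lipschitz continuous Jacobian and, for the first method, sufficient descent. This work gives short, self-contained proofs of all three theorems under the same assumptions. For the two methods with Wolfe line searches, one inequality for a weighted length of the search direction replaces the Gilbert-Nocedal argument. The Zoutendijk condition, the summability of direction changes, and the division of the iterations into blocks are no longer needed. For the method with an Armijo-type line search, a single passage to the limit replaces the original case analysis. The proofs also show that the standard Wolfe conditions suffice for the second method, and that the first two theorems hold without the Lipschitz assumption.

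**Keywords:** Vector optimization, conjugate gradient methods, global convergence, Wolfe conditions, Lyapunov function.

**AMS subject classifications:** 65K05, 90C26, 90C29

## 1 Introduction

The difficulty addressed here is already present in the scalar problem

$$\text{Minimize } f(x),\quad x\in\mathbb R^n,$$

with $f$ continuously differentiable. A nonlinear conjugate gradient (CG) method starts with $d^0=-\nabla f(x^0)$ and sets

$$x^{k}=x^{k-1}+\alpha_{k-1}d^{k-1},\qquad d^k=-\nabla f(x^k)+\beta_kd^{k-1},\qquad k\ge1,$$

where a line search supplies $\alpha_{k-1}>0$. The choice of Liu and Storey (LS) [10] is

$$\beta_k=\frac{\langle\nabla f(x^k),\nabla f(x^k)-\nabla f(x^{k-1})\rangle}{-\langle\nabla f(x^{k-1}),d^{k-1}\rangle}.$$

Suppose that the iterates are bounded, the directions give sufficient descent, and the gradients stay away from zero. Then $\beta_k$ is small after a short step, but it may exceed one after a long step. A convergence proof must show that the long steps cannot make $\|d^k\|$ grow too fast.

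Gilbert and Nocedal [2] did this for nonnegative parameters with the behavior just described, which they called Property $(*)$. Their proof has four stages:

1. The Zoutendijk condition gives $\sum_k\|d^k\|^{-2}<\infty$.
2. Hence the unit vectors $u^k=d^k/\|d^k\|$ satisfy $\sum_k\|u^k-u^{k-1}\|^2<\infty$.
3. An estimate of the products of the $\beta_k^2$ over blocks of iterations produces blocks in which most steps are long.
4. The steps in such a block are almost parallel, which contradicts the boundedness of the iterates.

Hager and Zhang [7] rearranged the last two stages. They first bound the path length over a block and then deduce that the directions are bounded. Their version also admits truncated negative parameters.

We are concerned with the vector problem

$$\text{Minimize}_K\ F(x),\quad x\in\mathbb R^n. \tag{1}$$

Here $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, and the cone $K\subset\mathbb R^m$ is closed, convex, and pointed, with $\operatorname{int}(K)\neq\emptyset$. We write $y\preceq_Kz$ when $z-y\in K$. Lucambio Pérez and Prudente [11] carried the Gilbert-Nocedal analysis over to (1), and Gonçalves and Prudente [4] did the same for the Hager-Zhang analysis.

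Gonçalves, Lima, and Prudente [3] then extended the LS methods of [9, 10, 13] to (1) and proved one convergence theorem for each. Their first theorem rests on the argument of [11, Theorem 5.10], and their second on that of [4, Lemma 6 and Theorem 2]. Neither argument is reproduced in [3]. Their third theorem is obtained from four lemmas and a case analysis. The Gilbert-Nocedal approach remains in use, for example for interval-valued problems [12] and robust problems [8].

The purpose of this work is to prove all three theorems of [3] more simply. The main tool is the weighted length

$$\Phi(x,d):=\|d\|\exp\left(-M\frac{\langle x,d\rangle}{\|d\|}\right),\qquad \Phi(x,0):=0, \tag{2}$$

where $M>0$ is a constant. For $x$ in a bounded set, $\Phi(x,d)$ is comparable to $\|d\|$. Moving $x$ a distance $s$ along $d$ multiplies $\Phi$ by exactly $\exp(-Ms)$, and this factor offsets the large parameter that may follow a long step. If convergence fails, we obtain

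$$\Phi(x^k,d^k)\le\tfrac12\Phi(x^{k-1},d^{k-1})+\text{constant}$$

at every iteration. The directions are then bounded, and the Wolfe conditions give an immediate contradiction. This replaces all four stages above.

Several ingredients come from earlier work. The idea of bounding $\beta_k$ by the step length and playing this against the boundedness of the iterates is from [2]. The treatment of negative parameters, and the plan of contradicting the line search by bounding the directions, are found in [7]. For the third method, we reprove the direction bound of [3, Lemma 8] and use the classical rejected-step argument for Armijo searches (see, e.g., [1]). That argument is applied in [3] to one of the two acceptance tests, and here to both at once. Exponential weights are familiar as integrating factors, but we know of no earlier use of (2) in the analysis of CG methods.

Section 2 proves the few facts about vector optimization that we need. Section 3 states the algorithms and their convergence theorems, and Section 4 contains closing comments. The theorems are proved in the Appendix.

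**Notation.** For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The Jacobian of $F$ is $JF$. Along a sequence of iterates, we put $s^{k-1}:=x^k-x^{k-1}$ and $\Lambda_k:=\|JF(x^k)-JF(x^{k-1})\|$.

## 2 Preliminaries

The framework of this section is that of [1, 5, 11]. As in the theorems of [3], the cone $K$ is polyhedral. Let $C$ be the finite set of unit vectors spanning the extreme rays of $K^*:=\{w\mid\langle w,y\rangle\ge0\ \ \forall y\in K\}$. Then $y\in K$ if and only if $\langle w,y\rangle\ge0$ for all $w\in C$, and $y\in\operatorname{int}(K)$ if and only if all these inequalities are strict.

For matrices we may use any norm such that $|\langle w,Ad\rangle|\le\|A\|\|d\|$ for $w\in C$, for instance the spectral norm.

Set

$$\mathcal D(x,d):=\max_{w\in C}\langle w,JF(x)d\rangle.$$

A point $x$ is *$K$-critical* if no $d$ satisfies $JF(x)d\in-\operatorname{int}(K)$, that is, if $\mathcal D(x,d)\ge0$ for all $d$. The steepest descent direction is

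$$d_{SD}(x):=\arg\min_{d\in\mathbb R^n}\left\{\mathcal D(x,d)+\tfrac12\|d\|^2\right\}. \tag{3}$$

Strong convexity gives existence and uniqueness of the minimizer. The optimal value in (3) is denoted by $\theta(x)$. The following facts are standard [5].

**Lemma 1.** *For all $x,y,d\in\mathbb R^n$:*

*(a) $\mathcal D$ is continuous, and $|\mathcal D(x,d)-\mathcal D(y,d)|\le\|JF(x)-JF(y)\|\|d\|$;*

*(b) $\mathcal D(x,d_{SD}(x))\le-\frac12\|d_{SD}(x)\|^2$ and $\|d_{SD}(x)\|\le2\|JF(x)\|$;*

*(c) $x$ is $K$-critical $\iff d_{SD}(x)=0\iff\theta(x)=0$;*

*(d) $d_{SD}$ is continuous.*

*Proof.* (a) A maximum of finitely many continuous functions is continuous, and $|\max_wa_w-\max_wb_w|\le\max_w|a_w-b_w|$.

(b) Comparison with $d=0$ in (3) gives the first inequality. The second follows from it because $\mathcal D(x,d)\ge-\|JF(x)\|\|d\|$.

(c) If $\mathcal D(x,\cdot)\ge0$, the minimizer and the minimum in (3) are both zero. If $\mathcal D(x,d)<0$ for some $d$, the objective is negative at small positive multiples of $d$, so neither is zero.

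(d) Let $y^j\to x$. By (b), $\{d_{SD}(y^j)\}$ is bounded. By continuity of $\mathcal D$, each of its limit points solves (3) at $x$, and hence equals $d_{SD}(x)$. □

Fix $e\in K$ with $0<\langle w,e\rangle\le1$ for all $w\in C$. The algorithms involve the *sufficient descent*, *Armijo*, and *curvature* conditions, which read, respectively,

$$\mathcal D(x^k,d^k)\le c\,\mathcal D(x^k,d_{SD}(x^k)), \tag{4}$$

$$F(x^k+\alpha_kd^k)\preceq_KF(x^k)+\rho\alpha_k\mathcal D(x^k,d^k)e, \tag{5}$$

$$\mathcal D(x^k+\alpha_kd^k,d^k)\ge\sigma\mathcal D(x^k,d^k). \tag{6}$$

The constants $c>0$ and $0<\rho<\sigma<1$ do not depend on $k$. Together, (5) and (6) are the *standard Wolfe conditions*. The *strong Wolfe conditions* replace (6) by $|\mathcal D(x^k+\alpha_kd^k,d^k)|\le\sigma|\mathcal D(x^k,d^k)|$, which implies (6) when $\mathcal D(x^k,d^k)<0$.

## 3 Liu-Storey methods for vector optimization

The three algorithms below are due to [3], and so is the standing hypothesis.

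**(H)** $K$ is polyhedral and $C$ is as in Section 2. For the starting point $x^0$, the set $\mathcal L:=\{x\mid F(x)\preceq_KF(x^0)\}$ is bounded, and $JF$ is $L$-Lipschitz on some open set containing $\mathcal L$.

Each method takes $d^0=d_{SD}(x^0)$ and has the form

$$x^k=x^{k-1}+\alpha_{k-1}d^{k-1},\qquad d^k=d_{SD}(x^k)+\beta_kd^{k-1},\qquad k\ge1. \tag{7}$$

The vector LS parameter is $\beta_k^{LS}:=\beta^{LS}(x^{k-1},d^{k-1},x^k)$, where

$$\beta^{LS}(x,d,y):=\frac{\mathcal D(x,d_{SD}(y))-\mathcal D(y,d_{SD}(y))}{-\mathcal D(x,d)}. \tag{8}$$

We describe iteration $k$ of each method. The first one discards negative values of the parameter.

**Algorithm 1. Nonnegative LS method** (parameters $0<\rho<\sigma<1$)

**Step 1.** Stop if $\theta(x^k)=0$.

**Step 2.** If $k\ge1$, form $d^k$ by (7) with $\beta_k:=\max\{\beta_k^{LS},0\}$.

**Step 3.** Choose $\alpha_k>0$ satisfying the standard Wolfe conditions, and put $x^{k+1}:=x^k+\alpha_kd^k$.

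The following is [3, Theorem 1]. We prove it in Appendix A.

**Theorem 1.** *Assume **(H)**. If Algorithm 1 produces an infinite sequence whose directions satisfy (4) for some $c>0$ and all $k$, then*

$$\liminf_{k\to\infty}\|d_{SD}(x^k)\|=0.$$

The second method allows negative parameters and secures descent by a restart test.

**Algorithm 2. Modified LS method** (parameters $0<\rho<\sigma<1$, $t>1/2$, $\eta>0$)

**Step 1.** Stop if $\theta(x^k)=0$.

**Step 2.** If $k\ge1$, form $d^k$ by (7) with $\beta_k:=\max\{\beta_k^{MLS},\eta_k\}$, where

$$\beta_k^{MLS}:=\beta_k^{LS}-t\,\frac{\Lambda_k^2\,\mathcal D(x^k,d^{k-1})}{\mathcal D(x^{k-1},d^{k-1})^2},\qquad \eta_k:=\frac{-1}{\|d^{k-1}\|\min\{\eta,\|d_{SD}(x^{k-1})\|\}}.$$

If (4) fails for $c:=1-1/(2t)$, reset $\beta_k:=0$ and $d^k:=d_{SD}(x^k)$.

**Step 3.** Choose $\alpha_k>0$ satisfying the strong Wolfe conditions, and put $x^{k+1}:=x^k+\alpha_kd^k$.

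Here $0<c<1$, so $d_{SD}(x^k)$ itself satisfies (4). Thus (4) holds at every iteration. The next statement contains [3, Theorem 2] and is proved in Appendix B.

**Theorem 2.** *Assume **(H)**. Every infinite sequence produced by Algorithm 2 satisfies*

$$\liminf_{k\to\infty}\|d_{SD}(x^k)\|=0.$$

*The same is true if Step 3 imposes only the standard Wolfe conditions.*

The third method leaves $\beta_k^{LS}$ unchanged and backtracks until the next direction also gives sufficient descent.

**Algorithm 3. LS method with Armijo-type line search** (parameters $\rho,\mu,c\in(0,1)$, $0<L_0<\bar M$)

**Step 1.** Stop if $\theta(x^k)=0$.

**Step 2.** If $k\ge1$, put

$$L_k:=\max\left\{L_{k-1},\ \min\left\{\frac{|\mathcal D(x^k,d_{SD}(x^k))-\mathcal D(x^{k-1},d_{SD}(x^k))|}{\|s^{k-1}\|},\ \bar M\right\}\right\}.$$

**Step 3.** Put $\tau_k:=-(1-c)\mathcal D(x^k,d^k)/(L_k\|d^k\|^2)$. For $\alpha=\tau_k,\mu\tau_k,\mu^2\tau_k,\dots$ in turn, form

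$$y:=x^k+\alpha d^k,\qquad p:=d_{SD}(y)+\beta^{LS}(x^k,d^k,y)\,d^k,$$

until

$$F(y)\preceq_KF(x^k)+\rho\alpha\mathcal D(x^k,d^k)e\qquad\text{and}\qquad\mathcal D(y,p)\le c\,\mathcal D(y,d_{SD}(y)). \tag{9}$$

Then put $(\alpha_k,x^{k+1},d^{k+1}):=(\alpha,y,p)$.

By construction, (4) and (5) hold for all $k$, and $L_0\le L_k\le\bar M$. The last result is [3, Theorem 3], which we prove in Appendix C.

**Theorem 3.** *Assume **(H)**. If Algorithm 3 produces an infinite sequence, then all limit points of $\{x^k\}$ are $K$-critical.*

## 4 Final remarks

The proofs of Theorems 1 and 2 rest on Lemma 2 below, which involves no objective function, ordering cone, or line search. The simplification therefore applies to scalar problems as well, and to other nonnegative parameters with Property $(*)$; see Remark 1. Remark 2 shows that these two theorems do not need the Lipschitz part of **(H)**.

Our bound on the directions in those proofs is derived under the assumption $\|d_{SD}(x^k)\|\ge\gamma>0$, and under **(H)** it is exponential in $\gamma^{-2}$. The argument thus proves convergence, but gives no polynomial complexity bound.

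## Appendix

Consider an infinite sequence as in any of the three theorems, and write $v^k:=d_{SD}(x^k)$ and $\delta_k:=-\mathcal D(x^k,d^k)$. Conditions (4) and (5) hold for all $k$. Since the method does not stop, (4) and Lemma 1(b),(c) give

$$\delta_k\ge\tfrac c2\|v^k\|^2>0. \tag{10}$$

By (5), the iterates remain in the compact set $\mathcal L$. For a fixed $w\in C$, (5) also gives

$$0<\rho\langle w,e\rangle\,\alpha_k\delta_k\le\langle w,F(x^k)\rangle-\langle w,F(x^{k+1})\rangle.$$

The sequence $\{\langle w,F(x^k)\rangle\}$ is thus decreasing and bounded, so

$$\alpha_k\delta_k\to0. \tag{11}$$

Finally, let $\bar c:=2\max_{x\in\mathcal L}\|JF(x)\|$. Lemma 1(a),(b) and **(H)** yield

$$\|v^k\|\le\bar c,\qquad \Lambda_k\le\bar c,\qquad |\beta_k^{LS}|\le\frac{\bar c\,\Lambda_k}{\delta_{k-1}},\qquad \Lambda_k\le L\|s^{k-1}\|. \tag{12}$$

## A Proof of Theorem 1

We begin with the lemma that replaces the Gilbert-Nocedal argument. It concerns arbitrary sequences in $\mathbb R^n$.

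**Lemma 2.** *Let $\{x^k\}$ and $\{r^k\}$ be bounded, and let $M>0$. Suppose that, for all $k\ge1$,*

$$x^k=x^{k-1}+\alpha_{k-1}d^{k-1},\qquad d^k=r^k+b_kd^{k-1},$$

*where $\alpha_{k-1}\ge0$ and*

$$0\le b_k\le\tfrac12\exp\big(M\|s^{k-1}\|\big). \tag{13}$$

*Then $\{d^k\}$ is bounded. In particular, this is so if $0\le b_k\le M\|s^{k-1}\|$.*

*Proof.* Choose $R$ with $\|x^k\|\le R$ and $\|r^k\|\le R$ for all $k$, and define $\Phi$ by (2). Directly from the definition,

$$\Phi(x+\alpha d,\,bd)=b\exp(-M\|\alpha d\|)\,\Phi(x,d)\qquad\text{for }\alpha,b\ge0. \tag{14}$$

Let $\|x\|\le R$. The function $\Phi(x,\cdot)$ is continuous on $\mathbb R^n$. At $d\ne0$, with $u:=d/\|d\|$, its gradient is

$$\exp(-M\langle x,u\rangle)\,\big[u-M(x-\langle x,u\rangle u)\big],$$

which has norm at most $\ell:=(1+MR)\exp(MR)$. Hence $\Phi(x,\cdot)$ is $\ell$-Lipschitz, by the mean value theorem (a segment through the origin is split there).

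Using this Lipschitz bound, then (14), and then (13), we get

$$\begin{aligned}\Phi(x^k,d^k)&\le\Phi(x^k,b_kd^{k-1})+\ell R\\&=b_k\exp\big(-M\|s^{k-1}\|\big)\,\Phi(x^{k-1},d^{k-1})+\ell R\\&\le\tfrac12\Phi(x^{k-1},d^{k-1})+\ell R.\end{aligned}$$

By induction, $\Phi(x^k,d^k)\le\max\{\Phi(x^0,d^0),2\ell R\}$. Since $\|d^k\|\le\exp(MR)\,\Phi(x^k,d^k)$, the directions are bounded. The last assertion follows from $z\le\frac12\exp(z)$. □

*Proof of Theorem 1:* Suppose that the conclusion fails. By (10), there are $\gamma,\delta>0$ such that

$$\|v^k\|\ge\gamma\quad\text{and}\quad\delta_k\ge\delta\qquad\text{for all }k\ge0. \tag{15}$$

By (12),

$$0\le\beta_k\le\frac{\bar c}{\delta}\Lambda_k\le\frac{\bar cL}{\delta}\|s^{k-1}\|.$$

Lemma 2, with $r^k=v^k$ and $b_k=\beta_k$, shows that $\{d^k\}$ is bounded. Moreover, $\alpha_k\to0$ by (11) and (15). The curvature condition (6) and Lemma 1(a) now give

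$$0<(1-\sigma)\delta\le\mathcal D(x^{k+1},d^k)-\mathcal D(x^k,d^k)\le\Lambda_{k+1}\|d^k\|\le L\alpha_k\|d^k\|^2\to0, \tag{16}$$

which is a contradiction. □

**Remark 1.** Suppose that, for some $b>1$ and $\lambda>0$, we have $0\le b_k\le b$ for all $k$, and $b_k\le1/2$ whenever $\|s^{k-1}\|\le\lambda$. Then (13) holds with $M=\ln(2b)/\lambda$.

Property $(*)$ requires that, under (15), $|\beta_k|$ satisfy these bounds with $1/(2b)$ in place of $1/2$. The proof above therefore also yields the general result stated without proof as [3, Theorem 4]: under **(H)**, an infinite sequence (7) with $\beta_k\ge0$, Property $(*)$, and (4)–(6) satisfies $\liminf_k\|d_{SD}(x^k)\|=0$.

## B Proof of Theorem 2

We use only the standard Wolfe conditions. Suppose that the conclusion fails, so that (15) holds. Following [7], move the negative part of $\beta_k$ into the remainder:

$$d^k=r^k+b_kd^{k-1},\qquad b_k:=\max\{\beta_k,0\},\qquad r^k:=v^k+\min\{\beta_k,0\}\,d^{k-1}.$$

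Whether or not a restart occurs, $\beta_k\ge\eta_k$ and $b_k\le\max\{\beta_k^{MLS},0\}$, because $\eta_k<0$. The first of these inequalities gives

$$\|r^k\|\le\|v^k\|+|\eta_k|\|d^{k-1}\|\le\bar c+\frac1{\min\{\eta,\gamma\}}.$$

By (6), $-\mathcal D(x^k,d^{k-1})\le\sigma\delta_{k-1}$. So the second inequality, together with (12), gives

$$0\le b_k\le|\beta_k^{LS}|+\frac{t\sigma\Lambda_k^2}{\delta_{k-1}}\le\frac{\bar c(1+t\sigma)}{\delta}\Lambda_k\le\frac{\bar c(1+t\sigma)L}{\delta}\|s^{k-1}\|.$$

By Lemma 2, $\{d^k\}$ is bounded. Again $\alpha_k\to0$ by (11) and (15), and (16) is a contradiction. □

**Remark 2.** Theorems 1 and 2 remain true when the Lipschitz requirement is deleted from **(H)**. Both proofs obtain $0\le b_k\le A\Lambda_k\le A\bar c$, for a constant $A$, before using $L$. Since $JF$ is uniformly continuous on the compact set $\mathcal L$, there is $\lambda>0$ such that $b_k\le1/2$ whenever $\|s^{k-1}\|\le\lambda$. By Remark 1 and Lemma 2, $\{d^k\}$ is bounded. Hence $s^k=\alpha_kd^k\to0$, and uniform continuity gives $\Lambda_{k+1}\|d^k\|\to0$. This is all that the contradiction in (16) requires.

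## C Proof of Theorem 3

For Algorithm 3, the cap on the step size bounds the directions, by a device that goes back to [6]. Indeed, $\alpha_k\le\tau_k\le\delta_k/(L_0\|d^k\|^2)$, so (12) gives

$$\|d^{k+1}\|\le\|v^{k+1}\|+|\beta_{k+1}^{LS}|\|d^k\|\le\bar c+\frac{\bar cL\alpha_k\|d^k\|^2}{\delta_k}\le\bar c\left(1+\frac L{L_0}\right).$$

Suppose that a limit point $x^*$ is not $K$-critical, so that $v^*:=d_{SD}(x^*)\ne0$. Choose a subsequence along which $(x^k,d^k)\to(x^*,d^*)$. All limits below are taken along this subsequence. By (10) and Lemma 1(a),(d),

$$\delta_k\to\delta_*:=-\mathcal D(x^*,d^*)\ge\tfrac c2\|v^*\|^2>0.$$

Thus $\alpha_k\to0$ by (11), whereas $\tau_k\ge(1-c)\delta_k/(\bar M\|d^k\|^2)$ stays away from zero. For large $k$ in the subsequence, the step $\bar\alpha_k:=\alpha_k/\mu$ was therefore tried and rejected. Let $y^k$ and $p^k$ be the corresponding trial point and direction, and note that $y^k\to x^*$. We show that they eventually pass both tests in (9).

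For each $w\in C$, the mean value theorem applied to $\langle w,F(\cdot)\rangle$ gives

$$\frac{\langle w,F(y^k)-F(x^k)\rangle}{\bar\alpha_k}+\rho\delta_k\langle w,e\rangle\ \to\ \langle w,JF(x^*)d^*\rangle+\rho\delta_*\langle w,e\rangle\le-(1-\rho)\delta_*<0.$$

Since $C$ is finite, the first test holds for large $k$.

In the expression (8) for $\beta^{LS}(x^k,d^k,y^k)$, the numerator tends to $0$ and the denominator to $\delta_*>0$. Hence $p^k\to v^*$, and

$$\mathcal D(y^k,p^k)-c\,\mathcal D(y^k,d_{SD}(y^k))\ \to\ (1-c)\,\mathcal D(x^*,v^*)<0.$$

So the second test also holds for large $k$. This contradicts the rejection of $\bar\alpha_k$, and $x^*$ must be $K$-critical. □
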